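# One Teacher Improves Every Smooth Learner by Deleting a Few Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that super teaching does not require knowing the learner. A single teacher, who knows only the data distribution, deletes a vanishing fraction of an iid sample of size $n$. Every regular learner whose score has mixed smoothness $s$ then has its risk multiplied by at most $n^{-s+o(1)}$, in every fixed dimension. The exponent is optimal, and we determine it for every deletion budget. The main step is an exact combinatorial theorem: deleting a few random points leaves a set that is perfectly equidistributed on many overlapping grids at once, down to boxes that hold polylogarithmically many points.

## 1 Introduction

A teacher holds an iid sample $S$ and knows the distribution behind it. She must publish one subset of $S$, and does not know who will train on it. Can she still guarantee that the subset teaches better than $S$?

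Ma, Nowak, Rigollet, Zhang and Zhu [15] showed that a subset can beat the full sample, and named this super teaching. They proved it for two one-dimensional learners and conjectured it for asymptotically normal maximum likelihood estimators. Their teacher tailors the subset to one known learner. In education, one of their motivating applications, the same pages must serve many students whose learning rules are unknown.

A simple example suggests that this may be possible. Take $n$ uniform points in $[0,1]$, cut the interval into $M$ equal cells, and discard random surplus points until all cells have the same count. This costs about $\sqrt{nM}$ deletions. The error in the mean of any Lipschitz function drops from $n^{-1/2}$ to $n^{-1/2}M^{-1}$.

In dimension $D$, however, one grid gains only a factor $M^{-1/D}$, and it gains nothing from higher smoothness. Quasi-Monte Carlo theory removes both limitations by using points that are exactly equidistributed on *all* dyadic grids with $M$ cells. Such sets are usually built algebraically. Finding one inside a random sample is harder, because a deletion that repairs one grid damages the others. Approximate balance is not enough, since one surplus point can cause an error of order $1/n$.

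Theorem 1 shows that about $\sqrt{nM}$ deletions balance all these grids exactly. Up to logarithms, this is the cost of a single grid. Theorem 5 deduces that a teacher with $b$ deletions achieves the ratio $(n/b^2)^s$, up to logarithms, for every regular learner of smoothness $s$. Theorem 8 gives the matching lower bound. We call this **blind super teaching**.

## 2 Formal Definition of Blind Super Teaching

Write a training item as $z=G(x)$, where $x$ is uniform on $[0,1)^D$ and the teacher knows $G$. Every distribution on a Euclidean space has this form. The teacher can draw $x$ from its conditional law given $z$, so we treat $S$ as $n$ iid uniform points. We write $Pf=\int f$ and $P_Tf=|T|^{-1}\sum_{x\in T}f(x)$.

A learner maps a training set $T$ to an estimate $\hat\theta_T$, with risk $R(\hat\theta_T)=\|\hat\theta_T-\theta^*\|$.

**Definition 1 (Blind super teaching).** A *blind teacher* $B$ is a randomized rule that selects a nonempty subset $B(S)\subseteq S$ without reference to the learner. It achieves *ratio* $c_n$ for a learner if for every $\delta>0$ there are $C$ and $N$ such that, for all $n\ge N$,
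$$\mathbf P\big[R(\hat\theta_{B(S)})\le C\,c_n\,R(\hat\theta_S)\big]>1-\delta .$$

We consider learners that satisfy the classical conditions for asymptotic normality [21].

**Definition 2 (Regular learner).** A learner is *regular* if it minimizes $\sum_{x\in T}\ell(\theta,x)$ over a compact Euclidean set $\Theta$, where:

- $\ell$ is continuous in $\theta$ and has an integrable envelope.
- $P\ell(\theta,\cdot)$ has a unique minimizer $\theta^*$, which is interior to $\Theta$.
- Near $\theta^*$, the loss is twice continuously differentiable in $\theta$ and its Hessian has an integrable envelope. The matrix $H=P\nabla^2\ell(\theta^*,\cdot)$ is nonsingular.
- The *score* $\psi=\nabla\ell(\theta^*,\cdot)$ satisfies $0<P\|\psi\|^2<\infty$.

These conditions imply $P\psi=0$.

**Definition 3 (Mixed smoothness).** Let $\Delta_{i,t}f(x)=f(x+te_i)-f(x)$. For $s>0$, let $\|f\|_s$ be the least constant such that
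$$\|\Delta_{i_1,t_1}\cdots\Delta_{i_r,t_r}f\|_{L^2}\le \|f\|_s\,(t_1\cdots t_r)^{s/\lceil s\rceil}$$
whenever $r\ge0$, all steps lie in $(0,1)$, and each direction occurs at most $\lceil s\rceil$ times. The integral is over those $x$ for which all evaluations lie in the cube. A regular learner has *smoothness* $s$ if this norm is finite for each coordinate of its score.

For integer $s$, it suffices that $\partial^\beta f\in L^2$ for all $\beta\in\{0,\dots,s\}^D$. Smoothness is measured in the variable $x$. For example, the normal quantile function, which is the score of the Gaussian mean up to sign, has smoothness $1/2$.

We use two standard tail bounds. If a martingale starts at $0$, has increments bounded by $\beta$, and has total conditional variance at most $v$, then its final value $X$ satisfies Freedman's inequality [11]:
$$\mathbf P[|X|\ge t]\le 2\exp\Big(-\frac{t^2}{2v+2\beta t/3}\Big).\tag{1}$$
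Bernstein's inequality gives the same bound, with $\beta=1$, for the deviation of a Poisson or binomial variable whose mean is at most $v$.

## 3 Analysis on Matching Box Counts Exactly

We work in $[0,1)^d$ and identify points with their binary digits, ignoring a null set. A *shape* is a vector $j\in\mathbb N_0^d$, and $|j|=\sum_c j_c$. A *$j$-box* $E$ is obtained by prescribing the first $j_c$ digits of each coordinate $c$. Its volume is $|E|=2^{-|j|}$.

Fix a finite, nonempty, downward closed set $\mathcal J$ of shapes, and put
$$u=|\mathcal J|,\qquad M=\max_{j\in\mathcal J}2^{|j|}.$$
A *box* means a $j$-box with $j\in\mathcal J$. There are at most $uM$ boxes. We identify a finite family of points with its counting measure, and write $\nu\equiv\nu'$ when two signed measures agree on every box.

Our first result says that integer counts which are fractionally achievable with some slack are achieved exactly by a subset.

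**Theorem 1.** *Let $S$ consist of $n$ iid points with density $p$ on $[0,1)^d$. Let*
$$L\ge\max\{u,\|p\|_\infty,\ln n\},\qquad \Lambda=10^4L^4\sqrt{nM},$$
*and let $g$ be a measurable function with $\Lambda\le g\le np-\Lambda$. Let $\tau$ be a finite signed measure such that, for every box $E$,*
$$\tau(E)\in\mathbb Z,\qquad \Big|\tau(E)-\int_Eg\Big|\le L\sqrt{nM}\,|E|.$$
*With probability at least $1-n^{-2}$, some $T\subseteq S$ satisfies $T\equiv\tau$.*

**Example 1 (Nets).** Take $p=1$, $\mathcal J=\{j:|j|\le J\}$, $g=k$ and $\tau=k\cdot\mathrm{Leb}$, where $k\in[\Lambda,n-\Lambda]$ is a multiple of $M=2^J$. Then $S$ contains $k$ points with exactly $k/M$ in every dyadic box of volume $1/M$. In particular, for fixed $d$, it contains with high probability a binary $(t,m,d)$-net with $2^m\ge n/4$ points and $t=O(\log\log n)$.

For $M\ge2$, the number of deletions is optimal up to a factor $O(L^4)$. Indeed, a given smallest box falls short of its mean count by order $\sqrt{n/M}$ with constant probability.

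**Example 2 (Selection can replace fabrication).** Let items have $d$ attributes with $q$ levels each, where $q$ is a power of two. Suppose every item has probability within a constant factor of $q^{-d}$. Fix $r\le d$. Let $F$ be any fabricated training set whose $r$-way marginal counts are within $\sqrt{n/q^r}$ of their expectations under $n/2$ draws.

Encode levels by leading digits and append random digits. Apply Theorem 1 with $g=np/2$ and $\tau=F$, using the shapes with at most $r$ nonzero entries, each at most $\log_2q$. For fixed $d$, once $n\ge q^r\operatorname{polylog}(n)$, the sample contains with high probability a subset with exactly the same $r$-way counts as $F$. A learner that uses only these counts, such as a log-linear model of order $r$, returns the same model on both sets. Finding the items of $F$ themselves would take at least order $q^d$ draws.

The proof has three steps. We show that independent random points can be replaced by points of another sample without changing any box count. We then write any small integer error as a signed sum of such random families. Finally, we realize the positive families by adding sample points and the negative ones by deleting sample points.

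### 3.1 Replacing a Random Family

Fix an integer $h$ with
$$h+1\ge 32\,uM\ln(h+2).\tag{2}$$
A *team* consists of $h$ pairs of points $(x_i^0,x_i^1)$ and bits $\sigma_1,\dots,\sigma_h$. Its *active* points are the $x_i^{\sigma_i}$. A team is *fresh* if all its points and bits are independent and uniform.

Given a current point $y$, a candidate $z$ and a team, an *exchange* chooses $(y',\sigma')\in\{y,z\}\times\{0,1\}^h$ uniformly among the solutions of
$$\delta_{y'}+\sum_i\delta_{x_i^{\sigma'_i}}\equiv\delta_y+\sum_i\delta_{x_i^{\sigma_i}}.\tag{3}$$
Here $y$ and $z$ count as different options even if they coincide. The current state is always a solution.

**Lemma 2.** *For all fixed $y$ and $z$, an exchange with a fresh team chooses $z$ with probability at least $1/4$.*

*Proof.* Let $\Omega$ be the list of pairs. Let $\mu_{\Omega,y}$ be the conditional law, given $\Omega$, of the box counts of the right side of (3). Define the pseudometric
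$$\rho(y,z)=\mathbf E\,\mathrm{TV}(\mu_{\Omega,y},\mu_{\Omega,z}).$$

Add one more uniform pair $(x_0^0,x_0^1)$ and a uniform bit $\sigma_0$. Let $\Omega^+$ be the enlarged list, and let $V$ be the vector of box counts of the $h+1$ active points. The bits are independent given $\Omega^+$, and $V$ takes at most $(h+2)^{uM}$ values. Hence the mutual informations satisfy
$$\sum_{i=0}^h I(\sigma_i;V\mid\Omega^+)\le I(\sigma;V\mid\Omega^+)\le uM\ln(h+2).$$
The summands are equal, so each is at most $1/32$ by (2).

Given $\Omega^+$, the term $i=0$ is the average Kullback–Leibler divergence of $\mu_{\Omega,x_0^0}$ and $\mu_{\Omega,x_0^1}$ from their equal mixture. By Pinsker's inequality, this is at least half their squared total variation distance. Thus $\mathbf E\rho(x_0^0,x_0^1)\le1/4$.

Digitwise addition modulo two preserves the uniform law and permutes the boxes of each shape. It therefore preserves $\rho$. Consequently $\mathbf E\rho(y,U)\le1/4$ for *every* $y$, where $U$ is uniform. The triangle inequality gives $\rho(y,z)\le1/2$ for all $y,z$.

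The probability of choosing $z$ is
$$\mathbf E\sum_v\frac{\mu_{\Omega,y}(v)\,\mu_{\Omega,z}(v)}{\mu_{\Omega,y}(v)+\mu_{\Omega,z}(v)}
\ge\frac12\,\mathbf E\sum_v\min\{\mu_{\Omega,y}(v),\mu_{\Omega,z}(v)\}
=\frac{1-\rho(y,z)}2\ge\frac14.\qquad\square$$

If $y$ and $z$ are independent with the same law, the team is still fresh after the exchange. This lets us reuse a few teams for every point of a large family.

**Lemma 3.** *Let $K\ge1$ be an integer. Let $Y=(y_1,\dots,y_N)$ consist of independent points with laws $\mu_i$, where $\sum_i\mu_i\le W\cdot\mathrm{Leb}$ and at least $2Kh$ of the $\mu_i$ are uniform on the cube. Let $\Pi$ be an independent Poisson process of intensity $4KW$. With probability at least $1-2W(3/4)^K$, some $T\subseteq\Pi$ satisfies $T\equiv Y$.*

*Proof.* By independent marking, extract from $\Pi$ independent Poisson processes with intensity measures $4K\mu_i$. Take $K+1$ points in random order from process $i$, and call them the *spares* $z_{i,0},\dots,z_{i,K}$. If the process has too few points, complete the list with artificial draws from $\mu_i$. For each $i$, Chernoff's bound shows that this happens with probability at most $e^{-9K/8}\le(3/4)^K$. The spares are independent of each other and of $Y$, and $z_{i,l}\sim\mu_i$.

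We update the points $y_i$ in two passes. A *pass* uses a set $H$ of $Kh$ indices with uniform laws, and a disjoint working set $I$. It runs as follows.

1. For each $i\in H$, pair $y_i$ with $z_{i,0}$ in random order and make $y_i$ active. Divide these pairs into $K$ teams.
2. For each $i\in I$ in turn, and for $l=1,\dots,K$, perform an exchange with current point $y_i$, candidate $z_{i,l}$ and team $l$. Update $y_i$ and the team's bits. Perform all $K$ exchanges, even after a candidate has been chosen.
3. For each $i\in H$, set $y_i$ to the active point of its pair.

A pass preserves the total box counts.

Suppose that a pass starts with independent points $y_i\sim\mu_i$ that are independent of the unused spares. We claim that the following holds before and after every exchange:

> The teams are fresh, and $y_i\sim\mu_i$ for $i\notin H$. The teams, these points and the unused spares are mutually independent.

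This holds after step 1. Consider an exchange. Since $y_i$ and $z_{i,l}$ are iid, we may put them in random order and record which is current by a fair bit that is independent of the ordered pair. Conditionally on all the pairs and on the variables not involved, this bit and the team's bits are uniform on $\{0,1\}^{h+1}$. The exchange resamples them uniformly within a level set of the box counts, so they remain uniform. This proves the claim. In particular, the pass ends with independent points $y_i\sim\mu_i$ that are independent of the unused spares.

When work on index $i$ begins, the $K$ teams are fresh, mutually independent, and independent of $y_i$ and its candidates. The first $l-1$ exchanges for this index do not involve team $l$. By Lemma 2, all $K$ candidates are rejected with probability at most $(3/4)^K$. Otherwise $y_i$ is a spare at the end.

Choose disjoint sets $H_1,H_2$, each of $Kh$ indices with uniform laws. Run one pass with $H=H_1$ and $I$ its complement. Run a second with $H=H_2$ and $I=H_1$. Every index is worked on once. In the second pass, a point indexed by $H_2$ either stays or becomes another spare.

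Thus, except with probability $2N(3/4)^K$, all final points are spares taken from $\Pi$. Different indices use different points of $\Pi$. Since $N\le W$, the lemma follows. $\square$

### 3.2 Splitting an Error into Random Families

The *last digits* of a shape $j$ are the $j_c$-th digits of those coordinates $c$ with $j_c\ge1$. Let $w(j)$ be their number. Freeing these digits in a $j$-box gives its *parent* $Q$, a union of $2^{w(j)}$ boxes of shape $j$. Define the Haar function
$$\chi_{j,Q}(x)=\mathbf 1_Q(x)\,(-1)^{\text{sum of those digits of }x}.$$
Over all shapes and parents, these functions form an orthogonal basis of $L^2$. Those with shapes $j'\le j$ span the functions that are constant on $j$-boxes.

Let $\mathcal V$ be the set of pairs $v=(j,e)$ with $j\in\mathcal J$ and $e\in\{0,1\}^{w(j)}$. Downward closure gives $2^{w(j)}\le u$, so $|\mathcal V|\le u^2$.

**Lemma 4.** *Let $\eta$ be a signed measure with $\eta(E)\in\mathbb Z$ and $|\eta(E)|\le W|E|/2$ for every box $E$. There is a random construction of families $X_v^+,X_v^-$, for $v\in\mathcal V$, with one stage for each shape and the following properties.*

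*(a) Let $v=(j,e)$. Conditionally on the stages before $j$, each of $X_v^+$ and $X_v^-$ consists of independent points, each uniform in a $j$-box. The number of its points in each $j$-box $E$ is determined and is at most $W|E|$.*

*(b) With probability at least $1-2uM\exp(-W/(10u^2M))$,*
$$\eta\equiv\sum_{v\in\mathcal V}(X_v^+-X_v^-).$$

*Proof.* To draw a *gadget* for $(j,Q)$, choose $x$ uniformly in $Q$. Let $x^e$ be $x$ with the last digits of $j$ overwritten by $e$, and put
$$\gamma=\sum_{e\in\{0,1\}^{w(j)}}(-1)^{|e|}\delta_{x^e}.$$
Each $x^e$ is uniform in its own $j$-box. We use three facts.

- We have $\gamma(\chi_{j,Q})=2^{w(j)}$, and $\gamma(\chi_{j,Q'})=0$ for $Q'\ne Q$.
- We have $\gamma(\chi_{j',Q'})=0$ unless $j'\ge j$. Otherwise $\chi_{j',Q'}$ ignores one overwritten digit, and the terms cancel in pairs.
- We have $\mathbf E\gamma(\chi_{j',Q'})=0$ for $j'\ne j$, because $\mathbf E\gamma$ has density $2^{|j|}\chi_{j,Q}$.

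Process the shapes in order of nondecreasing $|j|$. Maintain a residual $\eta'$, initially $\eta$, that is integral on boxes and annihilates the Haar functions of all earlier shapes. At stage $j$, put
$$a_Q=2^{-w(j)}\eta'(\chi_{j,Q}),\qquad t_j=W2^{-|j|}.$$
For a $j$-box $E\subseteq Q$, expanding $\mathbf 1_E$ in Haar functions gives $\eta'(E)=\pm a_Q$. Hence $a_Q$ is an integer.

If some $|a_Q|$ exceeds $t_j$, abort and leave the families of this and all later stages empty. Otherwise draw $|a_Q|$ independent gadgets for each $Q$, multiply them by the sign of $a_Q$, and subtract them from $\eta'$. The first two facts show that $\eta'$ now annihilates the Haar functions of shape $j$ and of all earlier shapes.

Let $X_{j,e}^+$ and $X_{j,e}^-$ collect the points $x^e$ that carry a positive and a negative sign, respectively, in these signed gadgets. Each family takes at most one point from each gadget, which proves (a). If there is no abort, the identity in (b) holds.

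Fix $(j,Q)$. The contribution of $\eta$ to $a_Q$ is at most $t_j/2$ in absolute value. By the third fact, the contributions of the earlier gadgets, revealed one at a time, form a martingale. A gadget has at most $u$ points. So the increments are at most $u$, and $\gamma(\chi_{j,Q})^2$ is at most $u$ times the number of points of $\gamma$ in $Q$.

Each stage places at most $W|Q|$ points in $Q$ in conditional expectation. The total conditional variance is therefore at most
$$4^{-w(j)}u^2W|Q|\le u^2t_j.$$
By (1), the martingale exceeds $t_j/2$ in absolute value with probability at most $2\exp(-t_j/(10u^2))$. Finally, $t_j\ge W/M$, and there are at most $uM$ pairs $(j,Q)$. $\square$

### 3.3 Proof of Theorem 1

Integrating $\Lambda\le g\le np-\Lambda$ gives $2\Lambda\le n$, that is, $n\ge4\cdot10^8L^8M$. Let $W$ be the least multiple of $M$ with $W\ge20L\sqrt{nM}$, and put
$$K=\lceil14\ln n\rceil,\qquad h=\lceil32uM\ln n\rceil,\qquad \lambda=12KW.$$
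Then $W\le21L\sqrt{nM}$, $K\le15L$ and $h\le33L^2M\le n-2$. Thus (2) holds, and
$$2Kh\le W\le n,\qquad u^2\lambda\le\Lambda/2,\qquad (3/4)^K\le n^{-4}.$$

**Step 1: a first guess.** Put $n'=n-L\sqrt n$. Extend $S$ to an infinite iid sequence, and take its first $\mathrm{Poisson}(n')$ terms. They form a Poisson process of intensity $n'p\ge g+\Lambda/2$. By (1), this process lies in $S$ except with probability $2e^{-L^2/2}$.

By independent marking, extract the following disjoint, independent Poisson processes:

- $\Pi_v^+$ and $\Pi_v^-$ for each $v\in\mathcal V$, all of intensity $\lambda$;
- $\Pi_0$, of intensity $g-|\mathcal V|\lambda$.

Let $T_0=\Pi_0\cup\bigcup_v\Pi_v^-$ and $\eta=\tau-T_0$. The process $T_0$ has intensity $g\le Ln$. For each box $E$, (1) gives
$$\mathbf P\Big[\Big|T_0(E)-\int_Eg\Big|>\frac{W|E|}4\Big]\le2\exp\Big(-\frac{W^2|E|}{35Ln}\Big)\le2e^{-11L}.$$
Also $|\tau(E)-\int_Eg|\le W|E|/4$ and $uM\le n$. So $\eta$ satisfies the hypothesis of Lemma 4 except with probability $2ne^{-11L}$.

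Run that construction with new randomness. If the hypothesis fails, take all families to be empty.

**Step 2: padding.** The family $X_v^-$ depends on $\Pi_v^-$ through $\eta$, so Lemma 3 does not yet apply to this pair. We remove the dependence by padding.

For $v=(j,e)$, let $\mathcal F_v$ be the $\sigma$-field generated by $\Pi_0$, all the processes $\Pi^-_{v'}$, and the stages before $j$. Using new randomness, draw a family $Z_v$ with

- $W|E|-X_v^-(E)$ independent uniform points in each $j$-box $E$, and
- $2Kh$ further independent points, uniform on the cube.

These numbers are nonnegative integers determined by $\mathcal F_v$. Put $Y_v^\pm=X_v^\pm+Z_v$, so that $Y_v^+-Y_v^-=X_v^+-X_v^-$.

Given $\mathcal F_v$, the family $Y_v^-$ has exactly $W|E|$ independent uniform points in each $j$-box $E$, together with $2Kh$ uniform points. This law is fixed. Hence $Y_v^-$, as a counting measure, is independent of $\mathcal F_v$, and in particular of $\Pi_v^-$.

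Given $\mathcal F_v$, the family $Y_v^+$ also consists of independent points, at least $2Kh$ of them uniform on the cube. The process $\Pi_v^+$ is independent of $(\mathcal F_v,Y_v^+)$.

For either sign, the laws of the points sum to at most $3W\cdot\mathrm{Leb}$. Apply Lemma 3 with $3W$ in place of $W$, unconditionally for $Y_v^-$ and conditionally on $\mathcal F_v$ for $Y_v^+$. We obtain subsets
$$T_v^\pm\subseteq\Pi_v^\pm,\qquad T_v^\pm\equiv Y_v^\pm .$$
By a union bound, all of them exist except with probability $12u^2Wn^{-4}\le n^{-3}$. No independence between different families is needed.

**Step 3: the subset.** Define
$$T=\Big(T_0\setminus\bigcup_vT_v^-\Big)\cup\bigcup_vT_v^+ .$$
If none of the failures above occurs, then $T\subseteq S$ and
$$T\equiv T_0+\sum_v(X_v^+-X_v^-)\equiv T_0+\eta=\tau.$$
Since $W/(10u^2M)\ge11L$ and $L\ge\ln n\ge19$, the total failure probability is at most
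$$2e^{-L^2/2}+4ne^{-11L}+n^{-3}\le n^{-2}.\qquad\square$$

## 4 Analysis on Blind Super Teaching for Regular Learners

The teacher has two parameters: a deletion budget $b\in[\sqrt n,n/2]$ and an integer $\alpha\ge1$.

Put $d=\alpha D$. Following Dick [7], split the digits of each coordinate into $\alpha$ interlaced streams. Digit $l$ of stream $(i,a)$ is digit $\alpha(l-1)+a$ of $x_i$, for $1\le a\le\alpha$. This identifies $[0,1)^D$ with $[0,1)^d$ and preserves the uniform law. Boxes and Haar functions now refer to the streams.

Set
$$L=2^d\binom{\lfloor\log_2n\rfloor+d}{d}.$$
This is polylogarithmic in $n$ for fixed $d$, and it is $n^{o(1)}$ whenever $d=o(\log n)$.

Let $J$ be the largest integer for which $M=2^J$ satisfies $\Lambda=10^4L^4\sqrt{nM}\le b/2$. If $J<0$, the teacher returns $S$. Otherwise let $\mathcal J=\{j:|j|\le J\}$, and let $k$ be the largest multiple of $M$ that is at most $n-\Lambda$. Then
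$$u\le L,\qquad n-k\le2\Lambda\le b,\qquad k\ge n/2\ge\Lambda,\qquad M>\frac{b^2}{8\cdot10^8L^8n}.\tag{4}$$

Call $T\subseteq S$ *balanced* if $T(E)=k|E|$ for every box $E$. **The teacher $B_{\alpha,b}$ returns a uniformly random balanced subset**, or $S$ if there is none.

Below, $C_s$ denotes a constant that depends only on $s$.

**Theorem 5.** *Let $b=o(n)$. The blind teacher $B_{\alpha,b}$ deletes at most $b$ items. For every regular learner of smoothness $s$, provided $\alpha\ge s$ for all large $n$, it achieves the ratio*
$$c_n=L^{C_s}\Big(\frac n{b^2}\Big)^s.$$
*In particular, take $\alpha=\lceil\ln\ln n\rceil$ and $b=n/\ln n$. This one teacher achieves $c_n=n^{-s+o(1)}$ for every $s>0$ and every regular learner of smoothness $s$.*

We first bound the error of a sample mean. Let $f_j$ be the orthogonal projection of $f$ onto the Haar functions of shape $j$.

**Lemma 6.** *If $s\le\alpha$, then $\|f_j\|_{L^2}\le2^{-s(|j|-d)}\|f\|_s$ for every shape $j$.*

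*Proof.* For each $i\le D$, select the $\lceil s\rceil$ streams $(i,a)$ with the largest values $j_{i,a}$, and discard those with $j_{i,a}=0$. Let $A$ be the set of last digits of $j$ in the remaining streams.

Such a digit has position at least $\alpha(j_{i,a}-1)$ in $x_i$. The selected values of $j_{i,a}$ have average at least $\alpha^{-1}\sum_a j_{i,a}$. Therefore the positions of the digits in $A$ sum to at least $\lceil s\rceil(|j|-d)$.

For $\omega\in A$, let $F_\omega$ be composition with the flip of digit $\omega$, and put
$$\partial_A=\prod_{\omega\in A}\tfrac12(I-F_\omega).$$
This self-adjoint operator fixes each $\chi_{j,Q}$. Hence $\|f_j\|_{L^2}\le\|\partial_Af\|_{L^2}$.

Let $x^0$ be $x$ with the digits in $A$ set to zero. Up to sign, $\partial_Af(x)$ is $2^{-|A|}$ times an iterated difference of $f$ at $x^0$. A digit in position $l$ of $x_i$ contributes the difference $\Delta_{i,2^{-l}}$. When $x$ is uniform, $x^0$ has density at most $2^{|A|}$. Definition 3 now gives the bound. $\square$

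**Proposition 7.** *Let $T=B_{\alpha,b}(S)$. There is an event $\mathcal G$ of probability at least $1-2n^{-2}$ such that, for all $0<s\le\alpha$ and all $f$,*
$$\mathbf E\big[(P_Tf-Pf)^2\,\mathbf 1_{\mathcal G}\big]^{1/2}\le L^{C_s}\,n^{-1/2}\Big(\frac n{b^2}\Big)^s\|f\|_s .$$

*Proof.* If $J<0$, then $b^2/n<4\cdot10^8L^8$. Since $L\ge2$, the claim follows from the usual variance bound for $S$.

Assume $J\ge0$. Let $\mathcal G$ be the event that a balanced subset exists and that $S(E)\le(n+\Lambda)|E|$ for every box $E$. Theorem 1 and (1) give $\mathbf P[\mathcal G]\ge1-2n^{-2}$.

For $j\ne0$, put $\xi_{j,Q}=\mathbf 1_{\mathcal G}\sum_{x\in T}\chi_{j,Q}(x)$. Balance gives $\xi_{j,Q}=0$ when $|j|\le J$.

*The variables $\xi_{j,Q}$ are orthogonal.* Consider a map that swaps the two halves of one dyadic interval in one stream. It preserves the uniform law and permutes the boxes of each shape. Since the teacher chooses uniformly, it preserves the joint law of $(S,T,\mathbf 1_{\mathcal G})$.

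Two distinct Haar functions have different one-dimensional factors in some stream. Take the factor of finer level, or either one if the levels are equal, and swap the halves of its support. The other factor is constant on this support. So exactly one of the two Haar functions changes sign, and the product of the two variables has mean zero.

*Their second moments are small.* Let $|j|>J$, and let $N_Q$ be the number of deleted points in $Q$. The set $Q$ is a union of at most $2^d$ boxes of shape $j$, each contained in a box of volume $1/M$. On $\mathcal G$, each of these larger boxes loses at most $(n+\Lambda-k)/M\le3\Lambda/M$ points. Thus $N_Q\le3L\Lambda/M$ on $\mathcal G$.

Compositions of swaps act transitively on the parents of shape $j$. Hence $\mathbf E[N_Q\mathbf 1_{\mathcal G}]\le(n-k)|Q|\le2\Lambda|Q|$. Writing the sum over $T$ as the sum over $S$ minus the sum over the deleted points, we get
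$$\mathbf E\xi_{j,Q}^2\le2n|Q|+2\,\mathbf E[N_Q^2\mathbf 1_{\mathcal G}]\le2n|Q|+\frac{12L\Lambda^2}M|Q|\le10^{10}L^9n|Q|.$$

*Summing.* Expand $f$ in the Haar basis and recall that $\|\chi_{j,Q}\|_{L^2}^2=|Q|$. We may pass to the $L^2$ limit because $|\sum_Tf|\le\sum_S|f|$. Since $k\ge n/2$,
$$\mathbf E\big[(P_Tf-Pf)^2\mathbf 1_{\mathcal G}\big]\le\frac{4\cdot10^{10}L^9}n\sum_{|j|>J}\|f_j\|_{L^2}^2 .$$
Every $j$ in this sum dominates one of the at most $u$ shapes with $|j'|=J$. By Lemma 6,
$$\sum_{|j|>J}\|f_j\|_{L^2}^2\le u\,4^{sd}(1-4^{-s})^{-d}M^{-2s}\|f\|_s^2 .$$
The claim follows from (4) and $2\le2^d\le L$. $\square$

**Proof of Theorem 5.** Let $T=B_{\alpha,b}(S)$. For any integrable $F\ge0$ and any $t>0$,
$$\frac1n\sum_{x\in S\setminus T}F(x)\le\frac{bt}n+P_S\big(F\,\mathbf 1[F>t]\big).$$
Letting first $n\to\infty$ and then $t\to\infty$ shows that the left side tends to zero in probability.

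Apply this to the envelopes in Definition 2. The uniform laws of large numbers for the loss and its Hessian then hold for $T$ as well as for $S$. Hence $\hat\theta_T\to\theta^*$ in probability. With probability tending to one, the first-order condition reads
$$0=P_T\psi+\bar H_T(\hat\theta_T-\theta^*).$$
Here $\bar H_T$ is the empirical Hessian averaged over the segment from $\theta^*$ to $\hat\theta_T$, and $\bar H_T\to H$ in probability. The same holds for $S$. So, for some constant $C$ and with probability tending to one,
$$R(\hat\theta_T)\le C\|P_T\psi\|,\qquad R(\hat\theta_S)\ge C^{-1}\|P_S\psi\|.$$

Proposition 7 and Markov's inequality show that $\sqrt n\,\|P_T\psi\|/c_n$ is bounded in probability. By the central limit theorem, $\sqrt n\,\|P_S\psi\|$ has a limit law with no atom at zero, so its reciprocal is bounded in probability. Multiplying these two bounds proves the theorem. $\square$

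## 5 Analysis on the Best Possible Blind Ratio

Proposition 7 is minimax optimal up to the power of $L$. The case $b=n$ below covers teachers with no deletion budget.

**Theorem 8.** *For every $s>0$ there is $c>0$ with the following property. Let $\sqrt n\le b\le n$, and let $B$ be any blind teacher that deletes at most $b$ items. There is a function $f$ with $\|f\|_s\le2$ and variance at least $1/25$ such that the regular learner $\hat\theta_T=P_Tf$ satisfies*
$$\mathbf P\Big[R(\hat\theta_{B(S)})\ge c\,n^{-1/2}\Big(\frac n{b^2}\Big)^s\Big]\ge c .$$

For this learner, $\mathbf ER(\hat\theta_S)^2\le4/n$. The ratio of the two risks is therefore at least of order $(n/b^2)^s$ with constant probability. As usual in minimax bounds, $f$ may depend on $n$.

*Proof.* Fix a smooth function $0\le\varphi\le1$ that is supported inside $(0,1)$ and has integral $1/2$. Let $C_0\ge2$ be an absolute constant, chosen below, and put
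$$m=\min\{\lceil C_0b^2/n\rceil,\,2n\},\qquad \varphi_i(x)=\varphi(mx_1-i)\quad(0\le i<m).$$
Let $T=B(S)$ and $a_i=P_T\varphi_i-P\varphi_i$. We claim that, for an absolute constant $c_0>0$,
$$\mathbf P\Big[\sum_ia_i^2\ge c_0/n\Big]\ge c_0.\tag{5}$$

If $m=2n$, at least $n$ of the supports contain no sample point. Each of them contributes $1/(4m^2)$ to the sum, which proves (5).

Otherwise, put $U_i=n(P_S\varphi_i-P\varphi_i)$. Since $2\le m<2n$,
$$\frac n{8m}\le\mathbf EU_i^2\le\frac nm,\qquad \mathbf EU_i^4\le5\Big(\frac nm\Big)^2.$$
Hölder's inequality gives $\mathbf E|U_i|\ge c_1\sqrt{n/m}$ for an absolute $c_1>0$. Also $\mathbf E(\sum_i|U_i|)^2\le nm$. By the Paley–Zygmund inequality, $\sum_i|U_i|\ge\frac{c_1}2\sqrt{nm}$ with probability at least $c_1^2/4$.

The supports are disjoint and at most $b$ points are deleted. On this event, therefore,
$$n\sum_i|a_i|\ge|T|\sum_i|a_i|\ge\sum_i|U_i|-2b\ge\frac{c_1}4\sqrt{nm},$$
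provided $C_0\ge(8/c_1)^2$. The Cauchy–Schwarz inequality gives (5).

For independent uniform signs $\varepsilon_i$, let $g_\varepsilon=m^{-s}\sum_i\varepsilon_i\varphi_i$. Its differences vanish in every direction but the first. In the first direction, a difference of order $r\le\lceil s\rceil$ is at most
$$C_s\,m^{-s}\prod_{l=1}^r\min\{1,mt_l\}\le C_s\,(t_1\cdots t_r)^{s/\lceil s\rceil}.$$
Thus $f_\varepsilon=x_1+g_\varepsilon/(20C_s)$ has the required norm and variance.

Condition on $S$ and $T$. By Paley–Zygmund, $|\sum_i\varepsilon_ia_i|\ge\frac12(\sum_ia_i^2)^{1/2}$ with probability at least $3/16$. By symmetry, with at least half that probability the contribution of $x_1$ does not have the opposite sign. Together with (5), this gives
$$|P_Tf_\varepsilon-Pf_\varepsilon|\ge\frac{m^{-s}}{40C_s}\sqrt{\frac{c_0}n}$$
with probability at least $3c_0/32$. Some fixed choice of signs does at least as well. Finally, $m\le(C_0+1)b^2/n$. $\square$

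## 6 Related Work

Super teaching is due to Ma et al. [15]. Barak-Pelleg and Berend [3] extend it to general densities, growing subset sizes and several further estimators. In both papers the subset depends on the learner. Dasgupta et al. [6] show that, for arbitrary unknown hypothesis classes, a non-interactive teacher cannot beat random examples. Theorem 5 shows that the situation is different for smooth parametric learners.

A second line of work makes random samples more uniform by deleting or moving points [2, 5, 8, 9, 19]. These methods balance counts approximately, and their general error guarantees stop at order $1/n$. With unequal weights, random nodes attain higher-order rates for mixed smoothness [17], but a teacher who only selects cannot assign weights. For fixed $s$ and $D$, Proposition 7 gives an unweighted subset with error $n^{-s-1/2}$ up to logarithms. The closest question to Example 1 is that of Suzuki and Goda [20], who study when a random set contains a net with $t=0$. Theorem 1 does not cover $t=0$. To our knowledge, it is the first result to find exact nets with $t=O(\log\log n)$ that use a constant fraction of a random sample.

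A third line obtains exact or nearly exact balance from local limit theorems [10, 14]. Those general results need a number of points that is a higher power of the number of constraints. For nets, Theorem 1 needs only a nearly linear number.

Several ingredients of our proofs are borrowed. Bounding the distance between shifted random sums by entropy is familiar from random walks [4]. Resampling from a posterior in order to move a configuration into a random set appears in the proof of the spread lemma in [16]. The signed gadgets go back to integral designs [12], and reserving a structure to absorb the final error is the strategy of Keevash [13]. Section 4 adapts Owen's variance analysis of scrambled nets [18] and Dick's digit interlacing [7]. Section 5 adapts Bakhvalov's lower bound [1]. The new steps are the reusable exchange in Lemma 3 and the padding that makes the negative families independent of the sample.

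## 7 Discussions and Conclusion

One deletion rule, which never consults the learner, super-teaches every smooth regular learner. Up to logarithms, the best blind ratio with $b$ deletions is $(n/b^2)^s$. A uniform gain begins near $b=\sqrt n$, and deleting a vanishing fraction of the data already attains the best exponent.

The result has three limitations. First, the constants and the powers of the logarithm are large, so the guarantee is asymptotic in practice. Second, Theorem 5 concerns unpenalized learners. A fixed ridge penalty, as in the simulations of [15], adds a bias of order $1/n$ that our teacher does not remove. Third, the teacher is not known to be efficient. She must sample a solution of a system of linear equations in binary variables, and Theorem 1 only proves that a solution exists.

Two questions remain. Can a balanced subset at this resolution be found in polynomial time? And does Theorem 1 extend from box counts to arbitrary symmetric families of integer-valued statistics? Lemmas 2 and 3 use only an entropy bound and a transitive symmetry, so the missing piece is a substitute for Lemma 4.
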